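# A Short Proof of Convergence for the Particle PHD Filter

Claude

*Autonomous unpublished manuscript*

***Abstract*— Vo, Singh and Doucet proved that the sequential Monte Carlo implementation of the Probability Hypothesis Density (PHD) filter converges in mean at each fixed time. Their theorem assumes a convergent initialisation, bounded likelihoods and importance weights, continuity of the model, and a second-moment condition on resampling. This article replaces their four lemmas by one short induction. The proof needs neither a separate moment estimate for the total particle mass nor a perturbation estimate for the nonlinear update. When the filter is initialised by importance sampling, it also needs no continuity assumptions.**

***Index Terms*— Multi-target Tracking, PHD Filter, Particle Filter, Sequential Monte Carlo, Convergence in Mean.**

## I. INTRODUCTION

The Probability Hypothesis Density (PHD) filter of Mahler [8] describes an unknown number of targets by an intensity function on the single-target state space. Its recursion is usually intractable, and is commonly approximated by the particle algorithm of Vo, Singh and Doucet [10]. The main convergence theorem of that paper, [10, Proposition 3], states that the approximation converges in mean as the number of particles grows.

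Two features complicate the analysis. The total mass of the particles is random and scales the sampling errors, and the update contains ratios with random denominators. The proof in [10], which adapts that of Crisan [3], treats the first by a separate recursion for the second moment of the mass, and the second by a chain of perturbation inequalities.

Later work has pursued quantitative results. Clark and Bell [2] bounded the mean squared error. Johansen, Singh, Doucet and Vo [6] obtained higher-order moment bounds, almost sure convergence and a central limit theorem. Caron, Del Moral, Pace and Vo [1] developed a general theory based on two-sided mass bounds and Lipschitz estimates for the flow.

This article shows that convergence in mean requires no separate estimate for either feature. Each ratio in the update is bounded, so its convergence in probability already implies convergence in mean. Moreover, if square roots are taken before the conditioning is removed, the sampling errors involve only the first moment of the mass. That moment is supplied by the induction itself, applied to the test function 1.

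The division into prediction, update and resampling is the standard one [3], [10]. The bound on the ratios appears in [10] as a step in the perturbation estimate. For ordinary particle filters, Crisan and Doucet [4] deduce convergence from continuity of the filter maps, and Douc and Moulines [5] propagate convergence in probability together with a smallness condition on the weights. The contribution here is to combine these ideas in an induction that closes in first moments.

Section II recalls the filter and the algorithm. Section III states and proves the theorem. Section IV gives two extensions, and Section V concludes. Appendix A covers a variant of resampling, and Appendix B explains the role of one hypothesis.

## II. THE PHD FILTER AND ITS PARTICLE IMPLEMENTATION

This section fixes the notation for the exact recursion (subsection II-A) and the algorithm (subsection II-B). The finite observation sets $Z_1,Z_2,\ldots$ are fixed throughout. The integral of $h$ against a measure $\mu$ on the state space $E_s$ is written $\mu(h)$, and an intensity function is identified with the measure it defines.

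### A. The PHD recursion

At time $k$, let $f_{k|k-1}$ be the transition density, $e_{k|k-1}$ the survival probability, $g_k$ the likelihood and $P_D$ the detection probability. Let $b_{k|k-1}$, $\gamma_k$ and $\kappa_k$ be the intensities of spawning, birth and clutter. All are measurable. Put

$$
\begin{aligned}
\phi_k(x,\xi)&=b_{k|k-1}(x|\xi)+e_{k|k-1}(\xi)f_{k|k-1}(x|\xi), &
(K_kh)(\xi)&=\int h(x)\phi_k(x,\xi)\,dx,\\
\upsilon(x)&=1-P_D(x), &
\psi_{k,z}(x)&=P_D(x)g_k(z|x).
\end{aligned}
$$

Starting from an integrable intensity $\alpha_0$, the predicted intensity $\pi_k=D_{k|k-1}$ and the updated intensity $\alpha_k=D_{k|k}$ are given by

$$
\pi_k(h)=\alpha_{k-1}(K_kh)+\gamma_k(h),\qquad \alpha_k=\Psi_k\pi_k, \tag{1}
$$

where

$$
(\Psi_k\mu)(h)=\mu(\upsilon h)+\sum_{z\in Z_k}\frac{\mu(\psi_{k,z}h)}{\kappa_k(z)+\mu(\psi_{k,z})}. \tag{2}
$$

As in [10], the exact recursion is taken to be well defined, that is, $\kappa_k(z)+\pi_k(\psi_{k,z})>0$ for $z\in Z_k$. If a denominator in (2) vanishes for a particle measure $\mu$, so does its numerator, and the ratio is read as zero.

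### B. Algorithm

The approximation of $\alpha_k$ is $\alpha_k^L=\sum_{i=1}^L w_k^{(i)}\delta_{x_k^{(i)}}$, with non-negative weights. The proposal densities $q_k$ and $p_k$ may depend on $Z_k$.

---

**Particle PHD filter [10], at time $k\ge1$**

Step 1: *Prediction.* Independently given the past, draw $\tilde x^{(i)}\sim q_k(\cdot|x_{k-1}^{(i)})$ for $i\le L$, and $\tilde x^{(i)}\sim p_k$ for $L<i\le L+J_k$. Set

$$
\pi_k^L=\sum_{i\le L}w_{k-1}^{(i)}\frac{\phi_k(\tilde x^{(i)},x_{k-1}^{(i)})}{q_k(\tilde x^{(i)}|x_{k-1}^{(i)})}\,\delta_{\tilde x^{(i)}}+\frac1{J_k}\sum_{i>L}\frac{\gamma_k(\tilde x^{(i)})}{p_k(\tilde x^{(i)})}\,\delta_{\tilde x^{(i)}}. \tag{3}
$$

Step 2: *Update.* Form $\tilde\alpha_k^L=\Psi_k\pi_k^L$. Write it as $m_k\sum_i\rho_i\delta_{\tilde x^{(i)}}$, where $m_k=\tilde\alpha_k^L(1)$ and $\sum_i\rho_i=1$.

Step 3: *Resampling.* Make a random number $\zeta_i$ of copies of $\tilde x^{(i)}$, with $\sum_i\zeta_i=L$. Give each copy the weight $m_k/L$ to obtain $\alpha_k^L$.

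---

If $m_k=0$, any probability vector $\rho$ may be used. Step 3 is the form of resampling analysed in [10]. The variant with unequal weights, also described there, is covered in Appendix A.

Two conditions from [10] are imposed, with finite constants $Q_k,P_k,c_k$ that do not depend on $L$. The first is that the importance weights are bounded:

$$
\phi_k(x,\xi)\le Q_k\,q_k(x|\xi),\qquad \gamma_k(x)\le P_k\,p_k(x). \tag{4}
$$

The second is the resampling condition [10, Eq. (31)]. With $\mathcal G_k$ denoting the history just before Step 3, it reads

$$
\mathbf E\Big[\Big(\sum_i s_i(\zeta_i-L\rho_i)\Big)^2\,\Big|\,\mathcal G_k\Big]\le c_kL\qquad\text{whenever all }|s_i|\le1. \tag{5}
$$

The left side is a quadratic form in $s$ with $\mathcal G_k$-measurable coefficients, so $s$ may itself be $\mathcal G_k$-measurable. Multinomial resampling satisfies (5) with $c_k=1$.

## III. CONVERGENCE OF THE PARTICLE PHD FILTER

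The theorem is stated in subsection III-A and proved in subsection III-B. Subsection III-C compares the proof with earlier ones. All limits are taken as $L\to\infty$.

### A. Statement

The class $\mathcal B$ of test functions may be chosen in either of two ways:

1. *Measurable case.* $\mathcal B$ consists of all bounded measurable functions.
2. *Continuous case.* $\mathcal B$ consists of all bounded continuous functions. In this case $e_{k|k-1}$, $P_D$ and $g_k(z|\cdot)$ are assumed continuous. The kernels $f_{k|k-1}$ and $b_{k|k-1}$ are assumed Feller, meaning that integration against them maps $\mathcal B$ into itself.

Let $\|w_k\|=\big(\sum_i (w_k^{(i)})^2\big)^{1/2}$. Call the filter *consistent at time $k$* if

$$
\mathbf E\big|\alpha_k^L(h)-\alpha_k(h)\big|\to0\quad\text{for all }h\in\mathcal B,\qquad\text{and}\qquad \mathbf E\|w_k\|\to0. \tag{6}
$$

For equal weights $\|w_k\|=\alpha_k^L(1)/\sqrt L$, so the second condition follows from the first.

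**Proposition 1.** *Suppose that for every $k\ge1$ the likelihoods $g_k(z|\cdot)$, $z\in Z_k$, are bounded, that (4) and (5) hold, and that $J_k\to\infty$. In either case above, if the particle PHD filter is consistent at time $0$, then it is consistent at every time $k$.*

*Remark:* This contains [10, Proposition 3], where the condition on $L/J_k$ serves to give $J_k\to\infty$. The statement there leaves the initialisation implicit, and it can be supplied in two ways.

- The proof in [10] uses equal initial weights, assumes convergence at time 0 for bounded continuous functions (its Eq. (40)), and tacitly uses continuity of $P_D$ (after its Eq. (47)). This falls under the continuous case.
- The algorithm in [10] is initialised by importance sampling or at zero. This falls under the measurable case, with $P_D$ arbitrary. Indeed, importance sampling gives $w_0^{(i)}=W_i/L$ with $W_i$ i.i.d. and integrable. The first part of (6) is then the law of large numbers. The second follows from $\mathbf E\|w_0\|\le M/\sqrt L+\mathbf E(W_1-M)^+$, which holds for every $M>0$.

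### B. Proof of Proposition 1

The conditional Cauchy–Schwarz inequality will be used in the following form, for $\mathcal G$-measurable $S\ge0$:

$$
\mathbf E[X^2|\mathcal G]\le S^2\quad\Longrightarrow\quad \mathbf E|X|\le\mathbf ES. \tag{7}
$$

In both cases $\mathcal B$ contains $1$, and $h\in\mathcal B$ implies that $K_kh$, $\upsilon h$ and $\psi_{k,z}h$ belong to $\mathcal B$. Assume consistency at time $k-1$. By scaling, it suffices in each step to consider $h\in\mathcal B$ with $|h|\le1$.

*Prediction.* Given the past, $\pi_k^L(h)$ is by (3) a sum of independent terms, and its mean is $\alpha_{k-1}^L(K_kh)+\gamma_k(h)$. By (4), the $i$th term has absolute value at most $Q_kw_{k-1}^{(i)}$ if $i\le L$, and at most $P_k/J_k$ otherwise. The conditional variance is thus at most $Q_k^2\|w_{k-1}\|^2+P_k^2/J_k$, and (7) gives

$$
\mathbf E\big|\pi_k^L(h)-\alpha_{k-1}^L(K_kh)-\gamma_k(h)\big|\le Q_k\,\mathbf E\|w_{k-1}\|+\frac{P_k}{\sqrt{J_k}}\to0. \tag{8}
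$$

Since $\alpha_{k-1}^L(K_kh)\to\alpha_{k-1}(K_kh)$ in mean, $\pi_k^L(h)\to\pi_k(h)$ in mean for every $h\in\mathcal B$.

*Update.* Put $\mu=\pi_k^L$ in (2). The first term converges in mean, as just shown. Each of the finitely many ratios converges in probability, because its numerator and denominator do and the limiting denominator is positive. Each ratio also lies in $[-1,1]$, because $|\mu(\psi_{k,z}h)|\le\mu(\psi_{k,z})$. By bounded convergence it converges in mean. Hence

$$
\tilde\alpha_k^L(h)\to\alpha_k(h)\quad\text{in mean, for every }h\in\mathcal B. \tag{9}
$$

*Resampling.* By construction,

$$
\alpha_k^L(h)-\tilde\alpha_k^L(h)=\frac{m_k}{L}\sum_ih(\tilde x^{(i)})(\zeta_i-L\rho_i).
$$

Therefore (5), (7) and the equality of the new weights give

$$
\mathbf E\big|\alpha_k^L(h)-\tilde\alpha_k^L(h)\big|\le\sqrt{\frac{c_k}{L}}\;\mathbf Em_k,\qquad \mathbf E\|w_k\|=\frac{\mathbf Em_k}{\sqrt L}. \tag{10}
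$$

Taking $h=1$ in (9) shows that $\mathbf Em_k\to\alpha_k(1)<\infty$. Both quantities in (10) thus tend to zero. Together with (9), this is consistency at time $k$. ∎

### C. Relationship to earlier proofs

Three parts of [10, Appendix C] are no longer needed.

- **The mass recursion (Lemma C.2).** In [10] the conditional squared errors are averaged first. This produces $\mathbf Em_k^2$, which convergence in mean does not control, so a second induction is required. Inequality (7) produces $\mathbf Em_k$, which (9) controls.
- **The perturbation analysis of the update (Eqs. (47)–(50)).** No difference of ratios is estimated above. Only boundedness and continuity of a quotient are used.
- **The two variance expansions (Eqs. (52)–(56)).** Propagated and new-born particles form one sum of bounded independent terms, so the single bound (8) covers both.

The theory in [1] likewise rests on control of the mass and a Lipschitz estimate, its conditions $(H_1)$ and $(H_2)$. Neither has to be verified here. The analyses [1], [2], [6] do yield error bounds, which bounded convergence cannot supply. Subsection IV-B shows what must be added to recover the mean square rate.

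## IV. EXTENSIONS

This section gives two variations of the proof, both in the measurable case. Neither is needed for Proposition 1.

### A. Unbounded importance weights

No unconditional second moment was used above, so (4) can be removed by truncation. For ordinary particle filters with unbounded weights, see [5], [9].

**Proposition 2.** *In the measurable case, Proposition 1 remains true if (4) is replaced by the following conditions: $K_k1$ is bounded, $\gamma_k$ is integrable, $q_k>0$ wherever $\phi_k>0$, and $p_k>0$ wherever $\gamma_k>0$.*

*Proof:* It suffices to show that the left side of (8) still tends to zero. The birth sum converges in mean to $\gamma_k(h)$ by the law of large numbers. In the other sum, split $\phi_k=\min(\phi_k,Mq_k)+(\phi_k-Mq_k)^+$ and put

$$
t_M(\xi)=\int\big(\phi_k(x,\xi)-Mq_k(x|\xi)\big)^+dx\le (K_k1)(\xi).
$$

Centre each part at its conditional mean. The first then has mean absolute value at most $M\,\mathbf E\|w_{k-1}\|\to0$, as in (8). By the triangle inequality, the second has mean absolute value at most $2\,\mathbf E\alpha_{k-1}^L(t_M)$, which tends to $2\alpha_{k-1}(t_M)$ because $t_M\in\mathcal B$. As $M\to\infty$, dominated convergence gives first $t_M\to0$ pointwise and then $\alpha_{k-1}(t_M)\to0$. ∎

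### B. Mean squared error

The following rate is known [2], [6]. Its proof uses the usual identity for a difference of ratios, but still no recursion for the mass. As in [7], let

$$
d(\mu,\nu)=\sup_{|h|\le1}\big(\mathbf E|\mu(h)-\nu(h)|^2\big)^{1/2}.
$$

**Proposition 3.** *Assume the hypotheses of Proposition 1 in the measurable case, with $L/J_k$ bounded for each $k$. If $d(\alpha_k^L,\alpha_k)^2$ and $\mathbf E\|w_k\|^2$ are $O(1/L)$ for $k=0$, then they are $O(1/L)$ for each fixed $k$.*

*Proof:* Assume the claim at time $k-1$. The conditional variance bound preceding (8), together with $K_k1\le Q_k$, gives

$$
d(\pi_k^L,\pi_k)\le Q_k\,d(\alpha_{k-1}^L,\alpha_{k-1})+\big(Q_k^2\,\mathbf E\|w_{k-1}\|^2+P_k^2/J_k\big)^{1/2}=O(L^{-1/2}).
$$

For $|h|\le1$, let $R^L$ and $R$ be the ratio indexed by $z$ in (2), evaluated at $\pi_k^L$ and $\pi_k$ respectively. With $\Delta=\pi_k^L-\pi_k$,

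$$
R^L-R=\frac{\Delta(\psi_{k,z}h)-R^L\Delta(\psi_{k,z})}{\kappa_k(z)+\pi_k(\psi_{k,z})}.
$$

Since $|R^L|\le1$, it follows that $d(\tilde\alpha_k^L,\alpha_k)=O(L^{-1/2})$. Taking $h=1$ shows that $\mathbf Em_k^2=O(1)$. Finally, $d(\alpha_k^L,\tilde\alpha_k^L)^2\le c_k\mathbf Em_k^2/L$ by (5), and $\mathbf E\|w_k\|^2=\mathbf Em_k^2/L$. ∎

## V. CONCLUSION

Under the assumptions of [10], convergence in mean of the particle PHD filter follows from additivity of variance, the Cauchy–Schwarz inequality and bounded convergence. The random total mass is handled as the integral of one more test function. The results concern fixed observations and a fixed time. Estimates that are uniform in time call for stability properties of the exact filter, such as those studied in [1].

## VI. APPENDIX A (RESAMPLING WITH UNEQUAL WEIGHTS)

In the variant described in [10], $\mathbf E[\zeta_i|\mathcal G_k]=La_i$ for a positive, $\mathcal G_k$-measurable probability vector $a$. Each copy of $\tilde x^{(i)}$ receives a weight proportional to $\rho_i/a_i$, and the weights sum to $m_k$. (If all the selected ratios vanish, equal weights are used.) Proposition 1 holds for this variant under the same condition (5), as follows.

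Let $u\in\mathbf R^L$ assign $\rho_i/(La_i)$ to each copy of $\tilde x^{(i)}$, and let $\bar u=(1/L,\ldots,1/L)$. Applying (5) with $s_i=\operatorname{sign}(a_i-\rho_i)$ gives

$$
\mathbf E\big[\|u-\bar u\|_1\,\big|\,\mathcal G_k\big]=\sum_i|a_i-\rho_i|=\frac1L\,\mathbf E\Big[\sum_is_i(\zeta_i-L\rho_i)\,\Big|\,\mathcal G_k\Big]\le\sqrt{\frac{c_k}L}.
$$

Normalising $u$ moves it in $\ell^1$ by $\big|\|u\|_1-1\big|\le\|u-\bar u\|_1$. Hence

$$
\mathbf E\|w_k-m_k\bar u\|_1\le2\sqrt{c_k/L}\;\mathbf Em_k.
$$

Replacing the equal weights $m_k\bar u$ by $w_k$ increases each left side in (10) by at most this amount, which tends to zero. The prediction and update steps did not use equality of the weights, so the induction is otherwise unchanged. ∎

## VII. APPENDIX B (CONTINUITY OF THE DETECTION PROBABILITY)

If the initial approximation converges only on continuous test functions, then continuity of $P_D$ cannot simply be dropped. The following example shows this.

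Let $E_s=[0,1]$, with Lebesgue measure $\lambda$. Let $C$ be a closed nowhere dense set with $\lambda(C)>0$, and let $U$ be its complement. Define $\nu_{1/n}$ as the average of the uniform distributions on the sets $U\cap(\frac{j-1}n,\frac jn)$, $1\le j\le n$. Interpolate linearly to define $\nu_t$ for $0<t\le1$, and set $\nu_0=\lambda$. Each $\nu_t$ has a density and $t\mapsto\nu_t$ is weakly continuous. Thus $f_{1|0}(\cdot|\xi)=\nu_{\operatorname{dist}(\xi,C)}$ is Feller.

Take $q_1=f_{1|0}$, certain survival, no birth or spawning, multinomial resampling, $Z_1=\emptyset$ and $P_D=\frac12\mathbf 1_U$. Approximate $\alpha_0=\lambda$ by placing one particle of weight $1/L$ in each set $U\cap(\frac{i-1}L,\frac iL)$. This approximation converges on continuous functions. Almost surely every propagated particle lies in $U$, so $\alpha_1^L(1)=\frac12$ for all $L$. However, $\pi_1(C)=\lambda(C)^2$, and so $\alpha_1(1)=\frac12+\frac12\lambda(C)^2>\frac12$.

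## REFERENCES

[1] Caron F., Del Moral P., Pace M., and Vo B.-N., "On the stability and the approximation of branching distribution flows, with applications to nonlinear multiple target filtering," INRIA Research Report 7376, arXiv:1009.1845, 2010.

[2] Clark D. E., and Bell J., "Convergence results for the particle PHD filter," *IEEE Trans. Signal Processing*, Vol. 54, No. 7, pp. 2652–2661, 2006.

[3] Crisan D., "Particle filters – A theoretical perspective," in *Sequential Monte Carlo Methods in Practice*, Doucet A., de Freitas N., and Gordon N. J. (eds.), pp. 17–41, Springer, 2001.

[4] Crisan D., and Doucet A., "A survey of convergence results on particle filtering methods for practitioners," *IEEE Trans. Signal Processing*, Vol. 50, No. 3, pp. 736–746, 2002.

[5] Douc R., and Moulines E., "Limit theorems for weighted samples with applications to sequential Monte Carlo methods," *Annals of Statistics*, Vol. 36, No. 5, pp. 2344–2376, 2008.

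[6] Johansen A. M., Singh S. S., Doucet A., and Vo B.-N., "Convergence of the SMC implementation of the PHD filter," *Methodology and Computing in Applied Probability*, Vol. 8, No. 2, pp. 265–291, 2006.

[7] Law K. J. H., Stuart A. M., and Zygalakis K. C., *Data Assimilation: A Mathematical Introduction*, Springer, 2015.

[8] Mahler R., "Multitarget Bayes filtering via first-order multitarget moments," *IEEE Trans. AES*, Vol. 39, No. 4, pp. 1152–1178, 2003.

[9] Mbalawata I. S., and Särkkä S., "Moment conditions for convergence of particle filters with unbounded importance weights," arXiv:1403.6585, 2014.

[10] Vo B.-N., Singh S., and Doucet A., "Sequential Monte Carlo methods for multi-target filtering with random finite sets," *IEEE Trans. AES*, Vol. 41, No. 4, pp. 1224–1245, 2005.
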